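# A short proof of the delta-convergence of the proximal point algorithm on Banach spheres

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Sudo's convergence theorem for the proximal point algorithm on the unit sphere of a Banach space. The objective function is proper, lower semicontinuous and spherically convex, and has a minimiser. It is defined on an admissible closed spherically convex set, on which the duality mapping is sequentially delta-continuous and has spherically convex image. If the step sizes have divergent sum, then the iterates delta-converge to the strong limit of their projections onto the set of minimisers. The proof uses ordinary weak convergence in place of the theory of asymptotic centres. It applies to smooth and uniformly convex spaces, so the original assumption of uniform smoothness is not needed.

*Keywords:* Banach sphere, proximal point algorithm, delta-convergence, weak convergence

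*2020 MSC:* 47J25, 46B20, 90C25

## 1. Introduction

Let $A$ be a maximal monotone operator on a Hilbert space. The proximal point algorithm looks for a zero of $A$ by applying resolvents of $A$ repeatedly. When $A$ is the subdifferential of a convex function, its zeros are the minimisers of that function. The basic result is the following.

**Theorem 1.1** (Rockafellar [8]). *Suppose that a maximal monotone operator $A$ on a Hilbert space has a zero and that $\inf_n r_n>0$. Then every sequence satisfying $x_{n+1}=(I+r_nA)^{-1}x_n$ converges weakly to a zero of $A$.*

Kimura and Kohsaka [4] studied the algorithm for convex functions on CAT(1) spaces, where $\Delta$-convergence takes the role of weak convergence. On unit spheres of Banach spaces, Kimura and Sudo developed projections, delta-convergence and resolvents [5, 6, 7]. Building on this work, Sudo obtained the next theorem. Its terms are defined in Sections 2 and 3.

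**Theorem 1.2** (Sudo [10, Theorem 3.3]). *Let $E$ be a uniformly smooth and uniformly convex Banach space, and let $X\subset S_E$ be nonempty, admissible, closed and spherically convex. Suppose that $JX$ is spherically convex and that $J$ is sequentially delta-continuous on $X$. Let $f\colon X\to\,]-\infty,\infty]$ be proper, lower semicontinuous and spherically convex, with $\operatorname{Min}f\ne\emptyset$. If $x_1\in X$ and $x_{n+1}=R_{r_nf}x_n$, where $r_n>0$ and $\sum_n r_n=\infty$, then $\{x_n\}$ delta-converges to the minimiser $\lim_n\Pi_{\operatorname{Min}f}x_n$.*

The only earlier proof known to us is that of [10]. From [6] it takes the existence, uniqueness and location of asymptotic centres, and sequential delta-compactness. From [7] it takes a monotonicity property of the resolvent, the convergence of the function values, and the strong convergence of the projections. It then proves a delta-closedness theorem, identifies the delta-limits of subsequences, and reaches the whole sequence by a further comparison of asymptotic centres.

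Our proof assumes none of these results. We take a weak subsequential limit of $\{Jx_n\}$ and show that it is a positive multiple of $Jy$ for a minimiser $y$. One chain of inequalities, (3.3) below, then shows that the whole sequence of projections converges to $y$. This gives the convergence of the projections, the uniqueness of the weak limit and the identification of the delta-limit all at once. Apart from the existence of the resolvent and the projection, which the statement presupposes, we quote only textbook facts on Banach spaces.

Several ingredients have earlier sources. The conclusions of Step 1 of our proof are due to Kimura and Sudo [7], and the telescoping argument used there is classical; see Güler [2]. The use of delta-continuity to keep the limit in the sublevel sets of $f$ follows [10]. Lemma 2.2 is a spherical counterpart of a theorem of Solimini and Tintarev [9, Theorem 3.8], which describes $\Delta$-convergence in uniformly convex and uniformly smooth spaces by weak convergence of norming functionals. For the linear analogue of Theorem 1.2, see Kamimura, Kohsaka and Takahashi [3]. We rely on [10] for the contents of [5, 6, 7], and we claim no priority for the three elementary lemmas below.

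## 2. Preliminaries

Let $E$ be a real Banach space with dual $E^*$ and unit sphere $S_E$. We write $\langle x,g\rangle$ for $g(x)$, and $\rightharpoonup$ for weak convergence. The duality mapping of $E$ is denoted by $J$. We need the following standard facts; see [1, 11].

- **(F1)** If $E$ is smooth and $x\in S_E$, then $Jx$ is the only $g\in S_{E^*}$ with $\langle x,g\rangle=1$. It is also the Gâteaux derivative of the norm at $x$.
- **(F2)** If $E$ is smooth and strictly convex, then $\langle z,Jy\rangle<1$ for distinct $y,z\in S_E$.
- **(F3)** If $E$ is smooth and uniformly convex, then both $E$ and $E^*$ are reflexive, smooth and strictly convex. Moreover, $J$ maps $S_E$ bijectively onto $S_{E^*}$, and $J^{-1}$ is the duality mapping of $E^*$.
- **(F4)** If $E$ is smooth and uniformly convex, $z_n,y\in S_E$ and $\langle z_n,Jy\rangle\to1$, then $z_n\to y$. Indeed, $2\ge\|z_n+y\|\ge\langle z_n+y,Jy\rangle\to2$.

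In the setting of (F4), the estimate $1-\langle z_n,Jy\rangle\le\|Jz_n-Jy\|$ shows that $J^{-1}$ is continuous on $S_{E^*}$. Hence $JX$ is closed whenever $X\subset S_E$ is closed.

We use the spherical terminology of [5, 6, 10]. For $x,y\in S_E$ with $y\ne-x$ and $t\in[0,1]$, put

$$tx\overset{\mathrm s}{\oplus}(1-t)y=\frac{tx+(1-t)y}{\|tx+(1-t)y\|}.$$

A subset of $S_E$ is *spherically convex* if it contains all such combinations of its points.

Suppose that $E$ is smooth, and put $\rho(x,g)=\arccos\langle x,g\rangle$ for $x\in S_E$ and $g\in S_{E^*}$. A set $X\subset S_E$ is *admissible* if $\rho(x,Jy)<\pi/2$, that is, $\langle x,Jy\rangle>0$, for all $x,y\in X$. Such a set contains no antipodal pair.

An *asymptotic centre* of a sequence $\{x_n\}$ in $S_E$ is a minimiser over $S_E$ of $z\mapsto\limsup_n\rho(z,Jx_n)$. The sequence *delta-converges* to $y$ if each of its subsequences has $y$ as its only asymptotic centre. The mapping $J$ is *sequentially delta-continuous* on $X$ if $\{Jx_n\}$ delta-converges to $Jy$ in $S_{E^*}$ whenever a sequence $\{x_n\}$ in $X$ delta-converges to $y\in X$.

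Two lemmas connect these notions with weak convergence.

**Lemma 2.1.** *Let $E$ be a Banach space and let $C\subset S_E$ be closed and spherically convex. If $x_n\in C$ and $x_n\rightharpoonup\lambda y$, where $\lambda>0$ and $y\in S_E$, then $y\in C$.*

*Proof.* Consider the cone $K=\{ax\mid a\ge0,\ x\in C\}$. For $x,z\in C$ and $a,b>0$, the vector $ax+bz$ is a positive multiple of a spherical convex combination of $x$ and $z$, unless $z=-x$, when it is a nonnegative multiple of $x$ or $z$. Thus $K$ is convex. It is closed, since its complement $\{w\ne0\mid w/\|w\|\notin C\}$ is open. By Mazur's theorem, $K$ is weakly closed. Hence $\lambda y\in K$, which means that $y\in C$. □

**Lemma 2.2.** *Let $E$ be a smooth and strictly convex Banach space, let $x_n,y\in S_E$, and suppose that $Jx_n\rightharpoonup g$. Then $\{x_n\}$ delta-converges to $y$ if and only if $g=\lambda Jy$ for some $\lambda>0$.*

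*Proof.* For each $z\in S_E$, we have $\rho(z,Jx_n)\to\arccos\langle z,g\rangle$, and the same holds along every subsequence. Therefore $\{x_n\}$ delta-converges to $y$ exactly when $y$ is the only maximiser of $g$ on $S_E$. By (F2), this is the case if $g=\lambda Jy$ with $\lambda>0$. Conversely, let $y$ be the only maximiser. Then $\langle y,g\rangle=\|g\|$, and $g\ne0$ because $-y$ is not a maximiser. By (F1), $g=\|g\|Jy$. □

## 3. Proximal point algorithm

Throughout this section, $E$ is smooth and uniformly convex, and $X\subset S_E$ is nonempty, admissible, closed and spherically convex. The function $f\colon X\to\,]-\infty,\infty]$ is proper and lower semicontinuous, and its set of minimisers $\operatorname{Min}f$ is nonempty. It is also *spherically convex*, which means that

$$f\bigl(tx\overset{\mathrm s}{\oplus}(1-t)y\bigr)\le tf(x)+(1-t)f(y)\qquad(x,y\in X,\ 0<t<1).$$

The sublevel sets of $f$, including $\operatorname{Min}f$, are therefore closed and spherically convex.

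Let $x\in X$ and $r>0$. The *resolvent* $R_{rf}x$ is the unique minimiser of $rf-\langle\cdot,Jx\rangle$ on $X$. The *spherical projection* $\Pi_{\operatorname{Min}f}x$ is the unique minimiser of $\rho(\cdot,Jx)$ on $\operatorname{Min}f$, or equivalently the unique maximiser of $\langle\cdot,Jx\rangle$ there. Kimura and Sudo [5, 6, 7] showed that both are well defined under the present assumptions. We use only their defining extremal properties.

**Lemma 3.1.** *Let $x\in X$, $r>0$ and $u=R_{rf}x$. Then $f(u)<\infty$, and every $y\in X$ with $f(y)<\infty$ satisfies*

$$r\bigl(f(u)-f(y)\bigr)\le\langle y,Ju\rangle-\langle y,Jx\rangle .$$

*Proof.* Since $f$ is proper, the minimality of $u$ gives $f(u)<\infty$. For $0<t<1$, let

$$z_t=ty\overset{\mathrm s}{\oplus}(1-t)u=\frac{u+t(y-u)}{\|u+t(y-u)\|}\in X.$$

By the spherical convexity of $f$ and the minimality of $u$,

$$rt\bigl(f(u)-f(y)\bigr)\le r\bigl(f(u)-f(z_t)\bigr)\le\langle u-z_t,Jx\rangle .$$

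By (F1) and the quotient rule, $(z_t-u)/t\to y-\langle y,Ju\rangle u$ as $t\downarrow0$. Dividing by $t$ and taking the limit, we get

$$r\bigl(f(u)-f(y)\bigr)\le\langle y,Ju\rangle\langle u,Jx\rangle-\langle y,Jx\rangle .$$

The claim follows, because $\langle y,Ju\rangle>0$ by admissibility and $\langle u,Jx\rangle\le1$. □

We can now prove Theorem 1.2, with smoothness in place of uniform smoothness.

**Theorem 3.2.** *Let $E$ be a smooth and uniformly convex Banach space, and let $X\subset S_E$ be nonempty, admissible, closed and spherically convex. Suppose that $JX$ is spherically convex and that $J$ is sequentially delta-continuous on $X$. Let $f\colon X\to\,]-\infty,\infty]$ be proper, lower semicontinuous and spherically convex, with $\operatorname{Min}f\ne\emptyset$. Let $x_1\in X$ and*

$$x_{n+1}=R_{r_nf}x_n\qquad(n\in\mathbb N),$$

*where $r_n>0$ and $\sum_n r_n=\infty$. Then $\{\Pi_{\operatorname{Min}f}x_n\}$ converges strongly to a point $y\in\operatorname{Min}f$, and $\{x_n\}$ delta-converges to $y$. Moreover, $Jx_n\rightharpoonup\lambda Jy$ for some $\lambda>0$.*

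*Proof.* Write $M=\operatorname{Min}f$, $m=\inf f(X)$ and $p_n=\Pi_Mx_n$.

*Step 1: the function values.* For $p\in M$, Lemma 3.1 gives

$$0\le r_n\bigl(f(x_{n+1})-m\bigr)\le\langle p,Jx_{n+1}\rangle-\langle p,Jx_n\rangle. \tag{3.1}$$

The right-hand side telescopes, so $\sum_n r_n(f(x_{n+1})-m)<\infty$. Lemma 3.1 with $x=y=x_n$ gives $f(x_{n+1})\le f(x_n)$ for $n\ge2$. As $\sum_n r_n=\infty$, it follows that $f(x_n)\to m$.

*Step 2: weak subsequential limits.* By reflexivity, $\{Jx_n\}$ has a weak subsequential limit. Let $g$ be any such limit, and choose a subsequence with $Jx_{n_i}\rightharpoonup g$ and $x_{n_i}\rightharpoonup v$ for some $v\in E$. For $p\in M$, the sequence $\{\langle p,Jx_n\rangle\}$ is positive by admissibility and nondecreasing by (3.1). Hence

$$0<\langle p,Jx_n\rangle\le\lim_{k\to\infty}\langle p,Jx_k\rangle=\langle p,g\rangle\qquad(p\in M,\ n\in\mathbb N). \tag{3.2}$$

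In particular $g\neq0$, so (F3) gives $g=\lambda Jy$ with $\lambda>0$ and $y\in S_E$. Lemma 2.1, applied in $E^*$ to the closed spherically convex set $JX$, shows that $y\in X$.

By Lemma 2.2, $\{x_{n_i}\}$ delta-converges to $y$. By delta-continuity, $\{Jx_{n_i}\}$ delta-converges to $Jy$. Since $J^{-1}(Jx_{n_i})\rightharpoonup v$, Lemma 2.2 applied in $E^*$ gives $v=\mu y$ with $\mu>0$. For every $\varepsilon>0$, Step 1 places a tail of $\{x_{n_i}\}$ in the set $\{x\in X\mid f(x)\le m+\varepsilon\}$. By Lemma 2.1, this set contains $y$. Thus $y\in M$.

*Step 3: the whole sequence.* Since $y\in M$, the definition of $p_n$ and (3.2) with $p=p_n$ give, for every $n$,

$$\langle y,Jx_n\rangle\le\langle p_n,Jx_n\rangle\le\langle p_n,g\rangle=\lambda\langle p_n,Jy\rangle\le\lambda. \tag{3.3}$$

By (3.2) with $p=y$, the left-hand side tends to $\langle y,g\rangle=\lambda$. Therefore $\langle p_n,Jy\rangle\to1$, and $p_n\to y$ by (F4).

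Consequently, $y=\lim_n p_n$ and $\lambda=\lim_n\langle y,Jx_n\rangle$ do not depend on the choice of $g$. The bounded sequence $\{Jx_n\}$ in the reflexive space $E^*$ thus has only one weak subsequential limit, so $Jx_n\rightharpoonup\lambda Jy$. By Lemma 2.2, $\{x_n\}$ delta-converges to $y$. □

## 4. Conclusion

We have derived Sudo's theorem from one resolvent inequality, weak sequential compactness and Mazur's theorem. The reason this suffices is that $\cos\rho(z,Jx_n)$ is linear in $Jx_n$: once $\{Jx_n\}$ has a weak limit, finding an asymptotic centre amounts to maximising a linear functional on the sphere. The strong convergence of the projections, which is an input to the proof in [10], follows here from (3.3).

The same argument gives the weak convergence of $\{Jx_n\}$ and weakens uniform smoothness to smoothness. The spherical convexity of $JX$ and the sequential delta-continuity of $J$ remain as hypotheses. Each is used once, in Step 2.

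## References

[1] H. Brezis, *Functional analysis, Sobolev spaces and partial differential equations*, Universitext, Springer, New York, 2011.

[2] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim. **29** (1991), 403–419.

[3] S. Kamimura, F. Kohsaka and W. Takahashi, *Weak and strong convergence theorems for maximal monotone operators in a Banach space*, Set-Valued Anal. **12** (2004), 417–429.

[4] Y. Kimura and F. Kohsaka, *The proximal point algorithm in geodesic spaces with curvature bounded above*, Linear Nonlinear Anal. **3** (2017), 133–148.

[5] Y. Kimura and S. Sudo, *Fixed point theory on Banach spheres*, Topol. Methods Nonlinear Anal. **64** (2024), 655–673.

[6] Y. Kimura and S. Sudo, *Delta-convergence and sequential delta-compactness on Banach spheres*, Lett. Nonlinear Anal. Appl. **3** (2025), 85–102.

[7] Y. Kimura and S. Sudo, *Resolvent operators for spherically convex functions on Banach spheres*, Thai J. Math. **23** (2025), 225–236.

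[8] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim. **14** (1976), 877–898.

[9] S. Solimini and C. Tintarev, *Concentration analysis in Banach spaces*, Commun. Contemp. Math. **18** (2016), 1550038; arXiv:1502.00414.

[10] S. Sudo, *Proximal point algorithm for convex minimisation on Banach spheres*, Lett. Nonlinear Anal. Appl. **4** (2026), 127–136.

[11] W. Takahashi, *Nonlinear functional analysis*, Yokohama Publishers, Yokohama, 2000.
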